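# Short Proofs for the Theory of Prompt Engineering: Tractability, Existence, and Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt is perfect if it makes a given transformer answer every query of a dataset correctly. The leading theorem of *Towards a Theoretical Understanding of Prompt Engineering* states that deciding whether such a prompt exists is NP-complete. We prove the hardness with a one-layer transformer, one query, and weights in $\{-1,0,1\}$. The reduction is verified by a single formula, with no gadgets, thresholds, or case analysis. The membership claim needs a correction: for unrestricted prompts and transformers, we show that the problem is undecidable. We prove NP-completeness for prompts of bounded length, and for prompts of any length on a class containing the original hard instances. We also reduce the same paper's existence theorem and prompt-length bound to one short induction, and recover its generalization bound with a smaller constant.

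## 1 Introduction

Prompting adapts a language model to a task while its weights stay frozen. The paper *Towards a Theoretical Understanding of Prompt Engineering: Tractability, Existence, and Generalization*, cited below as [TEG], gives this practice a precise form. Given a transformer $\mathcal F$ and a dataset $S$, one seeks a single prompt $\mathcal P$ after which $\mathcal F$ answers all queries correctly. We revisit its three questions in search of proofs that can be checked quickly.

**Question 1. Tractability.** Why is it hard to find a perfect prompt?

**Question 2. Existence.** Why does a long repeated prompt determine the answer?

**Question 3. Generalization.** Why does accuracy on a sample carry over to new queries?

Our main result concerns the first question.

**Theorem 1.1** (Informal). *Deciding whether a perfect prompt exists is NP-hard, and so is optimizing a prompt. The decision problem is NP-complete if the prompt length is bounded and the model can be evaluated efficiently, or if the model has a single, uniform attention layer.*

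The idea is to read a prompt as a list of votes for literals. A literal and its negation cannot each have more votes than the other. Every prompt therefore describes a consistent partial assignment, and the transformer never has to test whether its input is well formed.

| | Reduction in [TEG] | Reduction here |
|---|---|---|
| Hidden layers | two | one |
| Queries | one per clause | one |
| Nonlinearity | three tuned Relu gadgets | Relu itself |
| Weights | grow with the formula | $-1,0,1$ |
| Verification | four clause types, in each direction | one equivalence |
| Constant assignments | checked separately | no exception |

The restriction in the second sentence of Theorem 1.1 cannot be dropped. The membership argument in [TEG] uses the prompt as a certificate without bounding its length, and the unrestricted problem is in fact undecidable (Proposition 4.3). Thus we prove the hardness claim at full strength and the membership claim in corrected form.

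For the other two questions, we obtain the original conclusions.

**Theorem 1.2** (Informal). *Enough copies of a sentence $x_0$ make a transformer answer every query that ends like $x_0$ as its unmasked version answers $x_0$. A prompt length linear in the query length suffices.*

**Theorem 1.3** (Informal). *On $N$ samples, all prompts of length at most $L$ over $T$ symbols have generalization gap $O(\sqrt{L\ln T/N})$ with high probability.*

The contributions are as follows.

- A reduction from SAT of a few lines, proving the main hardness theorem on a smaller class of instances.
- A correction of the NP membership claim, with a proof that a correction is necessary.
- One limit lemma that replaces Lemmas B.2, D.1–D.4 and E.1 of [TEG].

No result of [TEG] is used in our proofs.

## 2 Related Work

**Hardness of input search.** Reducing from SAT through the symbol frequencies computed by uniform attention is the approach of [TEG], and we keep it. Yu et al. (2026) impose a polynomial length bound and obtain NP-completeness from 3-SAT, including for one query. We compare with the statements and outline in their main text only. Sälzer et al. (2024) prove NP-completeness of bounded transformer satisfiability by encoding tilings in four layers with hard attention and positional embeddings. Feng and Stiller (2026) reduce PARTITION and MAX-CUT to problems about attention models over prescribed prompt domains.

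For Relu networks, one-hidden-layer reductions from 3-SAT appear in Sälzer and Lange (2021) and in [UR]. The latter, with two Relu units per variable and linear outputs for the clauses, is closest to our readout. These reductions use gadgets that force the inputs to be Boolean. The voting encoding needs no such gadget.

**Undecidability.** Emptiness is known to be undecidable for unmasked two-layer transformers with an end marker (Sälzer et al., 2025) and for C-RASP programs (Yang et al., 2026). Proposition 4.3 adapts this phenomenon to a causal model in which the prompt may use every symbol. We borrow a Relu gating identity from Sälzer et al. (2025). Representing counters by prefix averages goes back at least to Bhattamishra et al. (2020).

**Long prompts and generalization.** The repeated prompt and its unmasked limit are ideas of [TEG]. Our proof treats attention as a continuous function of an empirical measure, following Vuckovic et al. (2020) and Furuya et al. (2024). Related continuity and convergence theorems for causal transformers are due to Pasten et al. (2025) and Hu et al. (2026). Akinwande et al. (2023) observed that classical generalization bounds apply to discrete prompts.

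## 3 Prerequisite

**Data.** Let $\Gamma$ be a set of $T\ge3$ symbols. A sentence is a finite sequence of symbols. We write $\oplus$ for concatenation, $x^m$ for $m$ copies of $x$, and $x[j]$, $\mathrm{last}(x)$, $\mathrm{len}(x)$ for the $j$-th symbol, last symbol, and length. A dataset $S$ is a finite set of pairs $(x,y)$, with $x$ a nonempty sentence and $y\in\Gamma$. Its longest query has length $\mathrm{len}(S)$.

**Autoregressive transformer.** We use the model of [TEG]. Each symbol $a$ is embedded as a row $v_a\in\mathbb R^d$, without positional encoding. A hidden layer maps the matrix $X$ to $Y+\mathrm{FNN}(Y)$, where

$$Y=X+\sum_{i=1}^H\mathrm{softmax}(XQ_iK_iX^\top+M)XV_i,\qquad \mathrm{FNN}(u)=\mathrm{Relu}(uE_1+b)E_2 .$$

The weight matrices are $d\times d$, FNN acts on each row, and the mask $M$ lets row $t$ attend only to rows $1,\dots,t$. An affine map of the last row of the last layer gives the logits $\mathcal F(x)\in\mathbb R^\Gamma$. Deleting the mask gives the transformer $\mathcal F_{-M}$.

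We write $\widehat{\mathcal F}(x)=y$ if the logit of $y$ is strictly largest. Remark 4.6 discusses ties.

Call $\mathcal F$ *uniform* if $Q_i=K_i=0$ throughout, so that attention computes prefix averages. Call it *shallow* if, in addition, every attention layer after the first is zero. The hard instances of [TEG] are shallow.

**Definition 3.1.** A prompt $\mathcal P$ is *perfect* if $\widehat{\mathcal F}(\mathcal P\oplus x)=y$ for all $(x,y)\in S$. Given $(\Gamma,S,\mathcal F)$ with rational weights:

- PPP asks whether a perfect prompt exists.
- BPPP asks whether one of length at most $L$ exists, where $L$ is given in unary.
- DPO asks for a prompt of maximum accuracy on $S$.

A class of transformers is *efficiently evaluable* if $\widehat{\mathcal F}(x)$ can be computed in time polynomial in the sizes of $\mathcal F$ and $x$. Efficient evaluation is taken for granted in [TEG] and assumed explicitly by Sälzer et al. (2024).

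## 4 Computational Complexity and Existence Conditions

This section states the results and explains the ideas. Complete proofs are in the appendices.

### 4.1 Deciding the existence of a perfect prompt

**Theorem 4.1.**

1. *PPP and BPPP are NP-hard under many-one reductions. This holds for one-layer, one-head uniform transformers with weights in $\{-1,0,1\}$ and a single query of length one.*
2. *BPPP is NP-complete on every efficiently evaluable class containing these transformers. The class of all uniform transformers, in exact arithmetic, is one such class.*
3. *PPP, with no length bound, is NP-complete on shallow transformers.*

**Proof Idea.** Give opposite literals opposite embeddings. Averaging computes the lead of each literal over its negation, and Relu keeps the positive leads. Each clause is an output symbol whose logit is minus the sum of these values over its literals. A target with logit zero wins exactly when every clause has a leading literal.

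With one query, the optimal accuracy is $1$ if a perfect prompt exists and $0$ otherwise. Evaluating a returned prompt therefore decides SAT, which gives the following.

**Corollary 4.2.** *DPO is NP-hard, even to approximate within any positive factor.*

### 4.2 Membership in NP needs a restriction

**Proposition 4.3.** *PPP is undecidable, even for two-layer uniform transformers and two queries of length one. In particular, unrestricted PPP is not in NP.*

**Proof Idea.** The prompt lists the steps of a counter machine. The first layer detects illegal steps, and the second averages the resulting penalties. Together, the two queries force this average to be zero.

This proposition only explains the form of Theorem 4.1. It plays no part in its proof.

### 4.3 A sufficient condition and the length of the prompt

**Definition 4.4** ([TEG]). A dataset $S$ is *$\mathcal F$-lead* if some sentence $x_0$ satisfies $\mathrm{last}(x)=\mathrm{last}(x_0)$ and $y=\widehat{\mathcal F}_{-M}(x_0)$ for all $(x,y)\in S$.

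**Theorem 4.5.** *For every transformer $\mathcal F$ there is a constant $U_{\mathcal F}$ such that every $\mathcal F$-lead dataset $S$ has a perfect prompt of length at most $U_{\mathcal F}\,\mathrm{len}(S)$.*

This combines Theorem 4.4 and Proposition 4.8 of [TEG].

**Proof Idea.** A row sees its context only through the empirical distribution of the visible rows. On $x_0^m\oplus x$, Cesàro averaging shows, layer by layer, that this distribution tends to the one that $\mathcal F_{-M}$ sees on $x_0$.

*Remark* 4.6. No rule for ties is specified in [TEG]. If ties go to the smallest index, Theorem 4.1 and Proposition 4.3 still hold: in Appendix A.1, list the target symbol last.

For the existence theorem, the maximum defining $\widehat{\mathcal F}_{-M}(x_0)$ must be unique. Take one uniform layer with $d=1$, $V=1$, $\mathrm{FNN}=0$, embeddings $0,0,1$ for $\gamma_1,\gamma_2,\gamma_3$, and logits $(-h,0,-1)$, where $h$ is the last row. Tie-breaking would give the answer $\gamma_1$ on $x_0=\gamma_1$. Yet the query $\gamma_3\oplus\gamma_1$ receives $\gamma_2$ after every prompt.

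## 5 Generalization of Prompts

Let $\mathcal A_{\mathcal P,\mathcal D}$ and $\mathcal A_{\mathcal P,S}$ be the accuracies of the prompted transformer on a distribution $\mathcal D$ and on a sample $S$.

**Theorem 5.1.** *Fix $\mathcal F$, $\mathcal D$, integers $N,L\ge1$, and $\delta\in(0,1)$. With probability at least $1-\delta$ over $S\sim\mathcal D^N$, every prompt of length at most $L$ satisfies*

$$|\mathcal A_{\mathcal P,\mathcal D}-\mathcal A_{\mathcal P,S}|\le\sqrt{\frac{L\ln T+0.5\ln(1/\delta)}{N}} .$$

**Proof Idea.** Count the prompts and take a union bound.

The right side is smaller than the bound $\big(2\sqrt{2L\ln T}+\sqrt{0.5\ln(1/\delta)}\big)/\sqrt N$ of [TEG]. This is the textbook argument for finite hypothesis classes, and we claim no novelty for it.

## 6 Conclusion

Prompt search is hard because a single averaging layer can hold a vote on every variable of a formula. Repeated prompts determine the answer because attention is continuous in the distribution of its context.

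**Limitation and future work.** For general softmax attention, NP membership of BPPP rests on efficient evaluation. We do not claim that logits involving exact exponentials can be compared in polynomial time. As in [TEG], the vocabulary in our reduction grows with the formula. Our argument gives no numerical value for $U_{\mathcal F}$, and useful estimates for trained models would be of interest.

## A Proof of Theorem 4.1

### A.1 Hardness

Let $\Phi$ be a CNF formula in $n\ge1$ variables.

**Step 1. Construction.** The symbols are the $2n$ literals, one symbol for each clause, and a symbol $\#$. The dataset is $S=\{(\#,\#)\}$.

Take $d=2n$, with a basis vector $e_\lambda$ for each literal $\lambda$. Embed $\lambda$ as $e_\lambda-e_{\neg\lambda}$ and all other symbols as $0$. Use one layer with one head, and set

$$Q=K=0,\qquad V=E_2=I,\qquad E_1=-I,\qquad b=0 .$$

In terms of the last row $h$ of this layer, the logits of $\#$, of a literal $\lambda$, and of a clause $C$ are

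$$\mathcal F_\#=0,\qquad \mathcal F_\lambda=-1,\qquad \mathcal F_C=-\sum_{\lambda\in C}h_\lambda .$$

For BPPP, put $L=n$. The construction takes polynomial time.

**Step 2. Correctness.** Let $\mathcal P$ be any prompt, and let $c_\lambda$ count the occurrences of $\lambda$ in it. Attention averages the embeddings, $v_\#=0$, and $u+\mathrm{Relu}(-u)=\mathrm{Relu}(u)$. Hence on input $\mathcal P\oplus\#$,

$$h_\lambda=\frac{\mathrm{Relu}(c_\lambda-c_{\neg\lambda})}{\mathrm{len}(\mathcal P)+1}.$$

The symbol $\#$ wins exactly when all clause logits are negative. Therefore

$$\mathcal P\text{ is perfect}\iff\text{every clause contains a literal }\lambda\text{ with }c_\lambda>c_{\neg\lambda}.$$

The literals with $c_\lambda>c_{\neg\lambda}$ include no opposite pair, so some assignment makes all of them true. If $\mathcal P$ is perfect, this assignment satisfies $\Phi$. Conversely, listing the $n$ true literals of a satisfying assignment gives a perfect prompt of length $n$. This proves (1). $\square$

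### A.2 Membership

**Bounded prompts.** Guess a prompt of length at most $L$ and evaluate every query.

It remains to check that uniform transformers are efficiently evaluable. Let $\kappa$ be the product of the denominators of the weights. On an input of length $n$, all entries after $\ell$ layers have common denominator $\kappa(\kappa^3n!)^\ell$. An upper bound on their magnitude gains only polynomially many bits per layer. Exact evaluation thus takes polynomial time. This proves (2).

**Shallow transformers.** Let $c\in\mathbb N^\Gamma$ be the symbol counts of $\mathcal P$. For a query $x$, put $n_x=\mathrm{len}(x)+\sum_a c_a$. The last row after the first attention step, multiplied by $n_x$, is

$$n_xv_{\mathrm{last}(x)}+\Big(\sum_a c_av_a+\sum_jv_{x[j]}\Big)\sum_iV_i ,$$

which is affine in $c$. The rest of the computation applies affine maps and Relus to this row alone.

For every query, guess which of these Relus have nonnegative input. Under the guess, $n_x$ times each Relu input and each logit is an affine function of $c$. Its coefficients come from products of polynomially many rational matrices and can be computed in polynomial time.

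Consistency of the guess and perfection of $\mathcal P$ now form a system of linear inequalities in $c$. Clear denominators and replace each strict inequality $f>0$ by $f\ge1$. Solvability of integer linear inequalities in nonnegative integers is in NP (Papadimitriou, 1981). This proves (3). $\square$

## B Proof of Proposition 4.3

A two-counter machine has finitely many states and transitions $p\to q$. A transition increments a counter, decrements a positive counter, checks that a counter is zero, or is idle. It is undecidable whether a state $q_f$ is reachable from a state $q_0$ with both counters initially zero (Minsky, 1967).

By inserting states and idle transitions, assume that no transition is a loop and none enters $q_0$. Add a new state with no outgoing transitions, and two idle transitions named $+$ and $-$ from $q_f$ to it. Let $\Gamma$ consist of all transitions and a start symbol $s$. Let $S=\{(+,+),(-,-)\}$.

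**Step 1. Runs as sentences.** Let $J$ be the set of states and counters. Give each symbol $a$ an effect $\Delta(a)\in\{-1,0,1\}^J$ and a test set $Z(a)\subseteq J$:

- For $s$, the effect is $e_{q_0}$ and the test set is $J\setminus\{q_0\}$.
- For $p\to q$, the effect is $e_q-e_p$ plus its counter change. The test set consists of $p$ and the counter checked for zero, if any.

For a sentence $w$, put $r(t)=\sum_{j\le t}\Delta(w[j])$. Call $w$ *legal* if, for every $t$, we have $r(t)\ge0$ and $r_i(t)=0$ for all $i\in Z(w[t])$.

The legal sentences are exactly the powers of $s$ and the sentences consisting of $s$ followed by a nonempty run from the initial configuration. This follows by induction on length:

- After $s^k$ with $k\ge0$, we have $r=ke_{q_0}$, and appending $s$ is legal. A transition out of $p$ requires $r_p=1$ beforehand, which forces $p=q_0$ and $k=1$.
- After $s$ and a nonempty run, the state part of $r$ is $e_p$ for the current state $p\ne q_0$. This excludes $s$ and all transitions that do not leave $p$.

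In both cases, the conditions on the counters say exactly that the next transition can be executed. Hence $q_f$ is reachable if and only if $\mathcal P\oplus+$ is legal for some $\mathcal P$.

**Step 2. The transformer.** Let $\sigma(\pm)=\pm1$, and let $\sigma=0$ on other symbols. For $w$ of length $n$, define

$$\rho(t)=\sum_{i\in J}\left[\mathrm{Relu}\Big(-\frac{r_i(t)}t\Big)+\mathrm{Relu}\Big(\frac{r_i(t)}t+\mathbf 1_{i\in Z(w[t])}-1\Big)\right],$$

$$R=\sum_{t\le n}\rho(t),\qquad D=\sum_{t\le n}\frac1t\sum_{j\le t}\sigma(w[j]).$$

Each $r_i(t)$ is an integer of absolute value at most $t$. So $R=0$ if $w$ is legal, and $R\ge1/n$ otherwise.

Embed $a$ as $(\Delta(a),\mathbf 1_{Z(a)},\sigma(a))$, padded with zero coordinates. The first attention layer writes the prefix averages of $\Delta$ and $\sigma$ into unused coordinates. The first FNN writes $\rho(t)$ into another, using $2|J|\le d$ Relu units. The second attention layer writes $R/n$ and $D/n$ into unused coordinates of the last row, and the second FNN is zero. Give $\pm$ the logit $(\pm D/2-R)/n$ and every other symbol the logit $0$.

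**Step 3. Correctness.** The inputs $\mathcal P\oplus\pm$ have the same $n$ and $R$. Their values of $D$ are $D_0\pm1/n$, where $D_0$ depends only on $\mathcal P$. The two target logits therefore sum to $(1/n-2R)/n$.

If $\mathcal P$ is perfect, both are nonnegative, because $s$ has logit $0$. Then $R\le1/(2n)$, so $\mathcal P\oplus+$ is legal.

Conversely, suppose $\mathcal P\oplus+$ is legal. No symbol can legally follow $+$ or $-$, so neither occurs in $\mathcal P$, and $D_0=R=0$. On both inputs the target logit is $1/(2n^2)$ and all others are at most $0$.

Thus a perfect prompt exists exactly when $q_f$ is reachable. $\square$

## C Proof of Theorem 4.5

Layer $\ell+1$ sends a row $u$, whose visible rows have empirical distribution $\mu$, to

$$\Psi_\ell(u,\mu)=(\mathrm{id}+\mathrm{FNN})\left(u+\sum_i\frac{\int e^{uQ_iK_iv^\top}vV_i\,d\mu(v)}{\int e^{uQ_iK_iv^\top}\,d\mu(v)}\right),$$

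with the weights of that layer. Restrict $u$ and the support of $\mu$ to a closed ball. Then $\Psi_\ell$ is bounded, since each quotient is a weighted mean of vectors $vV_i$. It is also jointly continuous, with weak convergence for $\mu$: when $u$ converges the integrands converge uniformly on the ball, and the limiting denominators are positive.

Let $h_\ell(w)$ be the last row after $\ell$ layers of $\mathcal F$ on $w$. Because of the mask,

$$h_{\ell+1}(w)=\Psi_\ell(h_\ell(w),\mu_\ell(w)),$$

where $\mu_\ell(w)$ is the empirical distribution of $h_\ell(p)$ over the nonempty prefixes $p$ of $w$.

Fix a sentence $x_0$ of length $k\ge1$. For each symbol $a$, define

$$g_0(a)=v_a,\qquad \nu_\ell=\frac1k\sum_{j=1}^k\delta_{g_\ell(x_0[j])},\qquad g_{\ell+1}(a)=\Psi_\ell(g_\ell(a),\nu_\ell).$$

This is the recursion of the unmasked transformer on $x_0$, whose $j$-th row after $\ell$ layers is therefore $g_\ell(x_0[j])$. By boundedness and induction, all $h_\ell(w)$ and $g_\ell(a)$ lie in one closed ball.

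**Lemma C.1.** *For every layer $\ell$ and symbol $a$, we have $h_\ell(x_0^m\oplus z)\to g_\ell(a)$ along every sequence of pairs $(m,z)$ with $\mathrm{last}(z)=a$ and $m/\mathrm{len}(z)\to\infty$.*

*Proof.* For $\ell=0$, the two sides are equal. Assume the claim for $\ell$.

Let $p_j$ be the prefix of $x_0$ of length $j$. The nonempty prefixes of $x_0^m$ are the sentences $x_0^t\oplus p_j$ with $0\le t<m$ and $1\le j\le k$. For each $j$, the hypothesis gives $h_\ell(x_0^t\oplus p_j)\to g_\ell(x_0[j])$ as $t\to\infty$. Taking Cesàro means of any continuous test function gives $\mu_\ell(x_0^m)\to\nu_\ell$ weakly.

The remaining prefixes of $x_0^m\oplus z$ carry mass at most $\mathrm{len}(z)/m\to0$. Hence $\mu_\ell(x_0^m\oplus z)\to\nu_\ell$ as well. By the hypothesis and continuity,

$$h_{\ell+1}(x_0^m\oplus z)\to\Psi_\ell(g_\ell(a),\nu_\ell)=g_{\ell+1}(a).\qquad\square$$

*Proof of Theorem 4.5.* Suppose $\mathrm{last}(x_0)=a$ and $\widehat{\mathcal F}_{-M}(x_0)=y$. There is an integer $c$ such that $\widehat{\mathcal F}(x_0^m\oplus z)=y$ whenever $\mathrm{last}(z)=a$ and $m\ge c\,\mathrm{len}(z)$. Otherwise there would be counterexamples with $m/\mathrm{len}(z)\to\infty$. By Lemma C.1 their logits would tend to $\mathcal F_{-M}(x_0)$, where $y$ is strictly largest, a contradiction.

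So $x_0^{\,c\,\mathrm{len}(S)}$ is perfect for every dataset whose queries end in $a$ and have label $y$. Fix one such $x_0$ for each of the at most $T^2$ attainable pairs $(a,y)$. Let $U_{\mathcal F}$ be the largest of the corresponding numbers $c\,\mathrm{len}(x_0)$. $\square$

## D Proof of Theorem 5.1

For a fixed prompt, the sample accuracy is a mean of $N$ independent indicators. By Hoeffding's inequality (Hoeffding, 1963), it differs from its expectation by more than $\epsilon$ with probability at most $2e^{-2N\epsilon^2}$.

Since $T\ge3$, there are $\sum_{j=0}^LT^j\le\frac32T^L$ prompts of length at most $L$. The probability that any of them has a gap above $\epsilon$ is thus at most

$$3T^Le^{-2N\epsilon^2}\le T^{2L}e^{-2N\epsilon^2}.$$

This equals $\delta$ when $\epsilon^2=(L\ln T+0.5\ln(1/\delta))/N$. $\square$
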